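# Stable Neural Fourier Transform: A Criterion for Finite-Dimensional Equivariant Autoencoding

Claude

*Autonomous unpublished manuscript*

## Abstract

The Neural Fourier Transform (NFT) of Koyama, Fukumizu, Hayashi and Miyato linearizes a group action on data by means of an autoencoder. Their existence theorem obtains an encoder from an invariant kernel, in a latent space that is generally infinite-dimensional. For every continuous action of a compact group on a subset of $\mathbb R^n$, we determine when there is an exact NFT with a finite-dimensional latent space, a Lipschitz encoder and a Lipschitz decoder. One exists if and only if the group acts by Lipschitz maps and the orbits satisfy an escape inequality. This is a bi-Lipschitz counterpart of the Mostow–Palais embedding theorem. We also classify the sets of frequencies that can be used, and bound the multiplicity of each frequency in terms of the Assouad dimension of the orbit space. This bound is attained by explicit examples.

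## 1 Introduction

A symmetry of data is much easier to use when it acts linearly. The Neural Fourier Transform [KFHM] therefore learns an encoder that turns a nonlinear action into a linear representation, and a decoder that recovers the data. The irreducible components of this representation play the role of frequencies.

The main theorem of [KFHM] states that, for a compact group, a nontrivial equivariant encoder exists exactly when a nontrivial invariant kernel does. The latent space is the reproducing kernel Hilbert space (RKHS) of the kernel. An autoencoder made of ordinary networks is more restricted: its latent space has finite dimension, and both maps are Lipschitz. The classical embedding theorems do not decide when such an autoencoder exists. They either assume a smooth action or give no control on the decoder beyond continuity [Mo, Pa].

We solve this problem for all continuous actions of compact groups on subsets of $\mathbb R^n$. The data set need not be a manifold, closed or bounded. Our contributions are the following.

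1. We strengthen the existence theorem of [KFHM] and correct its identifiability claim (Sec 4).
   - *Existence.* We give a necessary and sufficient condition on the action. Equivalently, there is a bi-Lipschitz invariant kernel with finitely many frequencies, each of which may have infinite multiplicity.
   - *Frequencies.* The frequencies are not unique. We describe all admissible sets of frequencies through a family of subgroups attached to the action.
   - *Latent dimension.* Each admissible set works in an explicit latent space.
   - *Tame actions.* For semialgebraic actions, and more generally definable ones, it suffices that each group element acts by a Lipschitz map.
2. We show by examples that (Sec 5):
   - a bi-Lipschitz invariant kernel and a topological linearization together do not suffice;
   - a Lipschitz decoder can require frequencies that a continuous decoder does not;
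   - the multiplicity bound is sharp.

## 2 Preliminaries

Throughout, $G$ is a compact Hausdorff group with unit $e$, acting continuously on a nonempty set $X\subset\mathbb R^n$, $n\ge1$. We write the action as $gx$; it need not be linear. Representations are real, orthogonal and strongly continuous.

**Frequencies.** A *frequency* is an isomorphism class of nontrivial irreducible representations. The commutant of a frequency $\pi$ is $\mathbb R$, $\mathbb C$ or $\mathbb H$. Let $f_\pi\in\{1,2,4\}$ be its real dimension, and put $a_\pi=\dim_{\mathbb R}\pi/f_\pi$. For the circle group, the frequencies are the positive integers, with $f_\pi=2$ and $a_\pi=1$.

Let $F$ be a finite set of frequencies and $W_F=\bigoplus_{\pi\in F}\pi$. A representation is *supported on $F$* if all its nontrivial irreducible components belong to $F$. A subgroup of $G$ is *$F$-visible* if it is the pointwise stabilizer of a linear subspace of $W_F$. Equivalently, it is the stabilizer of a vector in some power $W_F^m$. Intersections of $F$-visible subgroups are $F$-visible.

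**Assouad dimension.** For a metric space $Y$, $\dim_A Y$ is the infimum of the $s\geq0$ with the following property: for some $C$ and all $0<r\le R$, every set of diameter at most $R$ is covered by $C(R/r)^s$ sets of diameter at most $r$.

## 3 Stable Neural Fourier Transform

A *stable NFT* consists of a finite-dimensional representation $(M,V)$ and Lipschitz maps $\Phi:X\to V$ and $\Psi:V\to\mathbb R^n$ such that
$$\Phi(gx)=M(g)\Phi(x),\qquad \Psi(\Phi(x))=x\qquad(g\in G,\ x\in X).$$
Real Lipschitz functions extend from subsets, so it is equivalent to ask for an equivariant bi-Lipschitz embedding $\Phi$.

We call an invariant positive definite kernel $\kappa$ *stable* if its feature map $x\mapsto\kappa(x,\cdot)$ is bi-Lipschitz. The filter theorem of [KFHM] assumes such a kernel. We call $\kappa$ *band-limited* if its RKHS is supported on a finite set of frequencies.

### 3.1 Two conditions on the action

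**(L)** For each $g\in G$, the map $x\mapsto gx$ is Lipschitz.

**(E)** There are a neighborhood $U$ of $e$ and a constant $C$ such that, for all $x\in X$ and $j\ge1$,
$$j\,|gx-x|\le C\,|g^jx-x|\qquad\text{whenever } g,g^2,\dots,g^j\in U.$$

We call (E) the *escape inequality*. It says that the displacements caused by repeating a small transformation add up, uniformly over the data.

**Lemma 3.1.** *A stable invariant kernel exists if and only if (L) holds. In that case, for some $L\ge1$, the invariant metric $d(x,y)=\max_g|gx-gy|$ satisfies*
$$|x-y|\le d(x,y)\le L|x-y|.$$

This standard fact is proved in Appendix B. Under (L), for a closed subgroup $K$, we give $X/K$ the metric $d(Kx,Ky)=\min_{k\in K}d(kx,y)$. Its balls are images of balls in $X$, so $\dim_A(X/K)\le n$. We set
$$\alpha=\dim_A(X/G).$$

### 3.2 Limit stabilizers

Assume (L). A *limit stabilizer* is a set of the form
$$H=\{g\in G:\ |gx_i-x_i|/r_i\to0\},$$
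where $x_i\in X$ and $r_i>0$ are arbitrary sequences. It is a subgroup, because $g\mapsto d(gx,x)$ is symmetric and subadditive. Constant sequences give the ordinary stabilizers. Other sequences record approximate symmetries at a chosen scale.

## 4 Theory

**Existence.** Our first result decides whether a stable NFT exists.

**Theorem 4.1** (Existence, band-limited kernel, and escape). *The following are equivalent.*

*(a) A stable NFT exists.*

*(b) A stable band-limited invariant kernel exists.*

*(c) Conditions (L) and (E) hold.*

The results of this section are proved in Appendix C. By Lemma 3.1, (E) is exactly what separates finite-dimensional stable encoding from its infinite-dimensional version.

**Frequencies and latent dimension.** It is asserted in [KFHM] that any two invertible equivariant encoders have isomorphic latent spaces. This is false: $z\mapsto z$ and $z\mapsto(z^2,z^3)$ both encode the unit circle. The next theorem describes what the action does determine.

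**Theorem 4.2** (Admissible frequencies). *Assume (L) and (E). For a finite set $F$ of frequencies, the following are equivalent.*

*(a) There is a stable NFT whose latent space is supported on $F$.*

*(b) There is a stable invariant kernel whose RKHS is supported on $F$.*

*(c) Every limit stabilizer is $F$-visible.*

*(d) There is a stable NFT with latent space*
$$V_F=\mathbb R^{(n+1)(\lfloor\alpha\rfloor+1)}\oplus\bigoplus_{\pi\in F}\pi^{\oplus\left(a_\pi+\lfloor\alpha/f_\pi\rfloor\right)},$$
*where $G$ acts trivially on the first summand.*

The space $V_F$ does not depend on the constants in (L) and (E). For the circle group, each frequency is needed at most $1+\lfloor\alpha/2\rfloor$ times. For $SO(3)$, the frequency of degree $l$ is needed at most $2l+1+\lfloor\alpha\rfloor$ times.

**Tame actions.** The structure $\mathbb R_{\mathrm{an,exp}}$ contains all semialgebraic maps and all finite networks with ReLU, tanh or softmax units. For actions definable in it, (E) follows from (L).

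**Corollary 4.3.** *Let $G$ be a closed subgroup of an orthogonal group, and let $X$ and the action map be definable in $\mathbb R_{\mathrm{an,exp}}$. Then a stable NFT exists if and only if a stable invariant kernel exists, that is, if and only if (L) holds.*

## 5 Examples

**A stable kernel is not enough.** Let
$$X=\{0\}\cup\bigcup_{k\ge1}\{4^{-k}(z,z^k):|z|=1\}\subset\mathbb C^2.$$
Let a unit complex number $w$ act by replacing $z$ with $wz$. It acts isometrically on each curve and preserves norms, so it is $5/3$-Lipschitz. Thus a stable invariant kernel exists. Moreover, the first coordinate is an equivariant topological embedding into $\mathbb C$.

Take $x=4^{-k}(1,1)$ and $w=e^{i\pi/k}$. Then $|wx-x|\ge2\cdot4^{-k}$, whereas $|w^2x-x|\le4^{-k}\cdot2\pi/k$. Hence (E) fails, and there is no stable NFT of any finite dimension.

**Stability changes the frequencies.** Let the circle act in the same way on the disc
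$$X=\{(tz^2,t^2z):0\le t\le1,\ |z|=1\}.$$
The inclusion into $\mathbb C^2$ is a stable encoder supported on $\{1,2\}$. By Theorem 4.2, the only possible limit stabilizers are the trivial group, $\{\pm1\}$ and the circle. The first and last are ordinary stabilizers. The second arises from points with $t_i\to0$ and $r_i=t_i$.

It follows that $F$ is admissible exactly when $\gcd F=1$ and the even members of $F$ have greatest common divisor $2$. The set $\{1\}$ is not admissible, although $t^2z$ is a topological embedding. The sets $\{1,2\}$ and $\{3,4,10\}$ are admissible, minimal under inclusion, and disjoint.

**The multiplicity bound is sharp.** Let $\mathbb F\in\{\mathbb R,\mathbb C,\mathbb H\}$ have real dimension $f$, and let $a\ge1$ and $k\ge0$. Let $G$ be the unitary group of $\pi=\mathbb F^a$. Let $X\subset\mathbb F^{a\times(a+k)}$ consist of the matrices
$$g\begin{pmatrix}u&0\\0&I_{a-1}\end{pmatrix},\qquad g\in G,\quad u\in\mathbb F^{1\times(k+1)},\quad |u|=1.$$
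This is a compact manifold on which $G$ acts freely, with quotient $\mathbb FP^k$. Thus $\alpha=fk$, the set $\{\pi\}$ is admissible, and Theorem 4.2 gives multiplicity $a+k$.

Suppose that $(Q,w):X\to\mathbb R^N\oplus\pi^m$ is continuous, injective and equivariant, with trivial action on $\mathbb R^N$. The matrix $w(x)$ has trivial stabilizer, so it has rank $a$. The row spaces of the matrices $x$ form the bundle $\gamma\oplus\mathbb F^{a-1}$ over $\mathbb FP^k$, where $\gamma$ is the tautological line bundle. The rule $\xi x\mapsto\xi w(x)$ embeds this bundle in the trivial bundle $\mathbb F^m$.

The real bundle underlying $\gamma$ has total Stiefel–Whitney class $1+t$, where $t$ has degree $f$ and $t^k\neq0$. The complement therefore has class $1+t+\dots+t^k$. Its real rank is $f(m-a)$, so $m\ge a+k$, whatever $N$ is.

## 6 Related works and discussions

Apart from [KFHM], the closest results are the theorems of Mostow [Mo] and Palais [Pa] for compact Lie groups. They give topological embeddings of finite-dimensional separable metric $G$-spaces with finitely many orbit types, and smooth embeddings of compact smooth $G$-manifolds. The latter are bi-Lipschitz, so existence is classical in that case. Wasserman [Wa] embeds smooth $G$-manifolds in powers of a prescribed representation. Park and Suh [PS] obtain semialgebraic embeddings, without Lipschitz bounds.

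More recently, Kvalheim and Arathoon [KA] characterize the flows with $C^k$ linearizing embeddings, and Wang, Lim and Ye [WLY] find minimal embedding dimensions for families of homogeneous spaces. Identifiability under a linear generative model is studied in [SSB]. We know of no earlier characterization in the bi-Lipschitz category.

Several of our tools come from earlier work.

- Condition (E) is an orbitwise form of the escape property of Gleason metrics [Ta].
- Induction over subgroups through slices, and the separate treatment of orbits and orbit space, belong to the classical theory [Br]. Blum-Smith et al. [BDMQV] use both ideas for bi-Lipschitz embeddings of quotients into Hilbert space.
- Patching embeddings over Whitney-type decompositions appears in [Se, EB].
- Our use of random partitions and the local lemma follows Naor and Neiman [NN]. The partition step in Sec C.6 is a variable-scale form of the inequality between Nagata and Assouad dimension [LR].
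- The multiplicity bound is modeled on the Forster–Swan bound for generators of a module [Sw].

The main additional steps are a slice lemma that is uniform over all points and scales (Lemma C.2) and a Lipschitz reduction of multiplicities (Lemma C.4).

## 7 Limitations and Future work

The Lipschitz constants of our encoder and decoder come from a compactness argument and are not explicit. The multiplicity bound is sharp in the worst case, but a particular action may need less. We do not know whether the dimension of the trivial summand, which is at most $(n+1)^2$, can be made linear in $n$. Finally, we prove that exact solutions exist, not that a training algorithm finds them.

## References

- [BDMQV] B. Blum-Smith, H. Derksen, D. G. Mixon, Y. Qaddura, B. Vose. Estimating the Euclidean distortion of an orbit space. arXiv:2506.04425.
- [Br] G. E. Bredon. *Introduction to Compact Transformation Groups*. Academic Press, 1972.
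- [DM] L. van den Dries, C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.* 84, 1996.
- [EB] S. Eriksson-Bique. Quantitative bi-Lipschitz embeddings of bounded curvature manifolds and orbifolds. arXiv:1507.08211.
- [KA] M. D. Kvalheim, P. Arathoon. Linearizability of flows by embeddings. arXiv:2305.18288.
- [KFHM] M. Koyama, K. Fukumizu, K. Hayashi, T. Miyato. Neural Fourier Transform: a general approach to equivariant representation learning. arXiv:2305.18484.
- [LR] E. Le Donne, T. Rajala. Assouad dimension, Nagata dimension, and uniformly close metric tangents. *Indiana Univ. Math. J.* 64, 2015.
- [Mo] G. D. Mostow. Equivariant embeddings in Euclidean space. *Ann. of Math.* 65, 1957.
- [NN] A. Naor, O. Neiman. Assouad's theorem with dimension independent of the snowflaking. *Rev. Mat. Iberoam.* 28, 2012.
- [Pa] R. S. Palais. Imbedding of compact, differentiable transformation groups in orthogonal representations. *J. Math. Mech.* 6, 1957.
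- [PS] D. H. Park, D. Y. Suh. Linear embeddings of semialgebraic $G$-spaces. *Math. Z.* 242, 2002.
- [Se] J. Seo. A characterization of bi-Lipschitz embeddable metric spaces in terms of local bi-Lipschitz embeddability. *Math. Res. Lett.* 18, 2011.
- [SSB] T. Schmidt, S. Schneider, M. Bethge. Equivariance by contrast: identifiable equivariant embeddings from unlabeled finite group actions. arXiv:2510.21706.
- [Sw] R. G. Swan. The number of generators of a module. *Math. Z.* 102, 1967.
- [Ta] T. Tao. *Hilbert's Fifth Problem and Related Topics*. AMS, 2014.
- [Wa] A. G. Wasserman. Equivariant differential topology. *Topology* 8, 1969.
- [WLY] R. T. Wang, L.-H. Lim, K. Ye. Linear representations of manifolds. arXiv:2605.14013.

## Appendix A. Elements of compact groups and metric geometry

In the appendices, $C$ and $c$ denote positive constants that may change from line to line. They may depend on the action and on choices already made. They never depend on the points, group elements or net indices being quantified over.

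### A.1 Compact groups

We use the following standard facts; see [Br]. In (G2)–(G4), $K'\subset K$ are closed subgroups of an orthogonal group, metrized by the operator norm.

**(G1)** (Peter–Weyl) Every neighborhood of $e$ in a compact group contains the kernel of a finite-dimensional representation. Every Hilbert space representation is a Hilbert sum of finite-dimensional irreducible ones.

**(G2)** $K'$ is the stabilizer of a vector in some finite-dimensional representation of $K$.

**(G3)** Finite-dimensional representations of $K$ are smooth, hence Lipschitz. If $v$ has stabilizer $K'$, then $K/K'\to Kv$ is a diffeomorphism onto a compact submanifold. Consequently $\operatorname{dist}(k,K')\le C|kv-v|$. Also, the nearest-point projection onto $Kv$ is well defined, equivariant and Lipschitz on some closed $\delta$-neighborhood of $Kv$.

**(G4)** $K$ has no infinite strictly decreasing chain of closed subgroups.

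### A.2 Whitney nets

Let $\dim_AY<\infty$, and let $\sigma:Y\to[0,\infty)$ be $\frac1{10}$-Lipschitz. A *Whitney net* for $\sigma$ is a maximal family of points $p_i\in\{\sigma>0\}$ such that $d(p_i,p_k)\ge\min(r_i,r_k)$ for $i\ne k$, where $r_i=\sigma(p_i)$. It is countable, and we index it by natural numbers.

Write $B_i=B(p_i,r_i)$ and $tB_i=B(p_i,tr_i)$ for open balls. Put
$$\varphi_i=\min\{1,\ (2-d(\cdot,p_i)/r_i)_+\}.$$
This function equals $1$ on $B_i$ and vanishes off $2B_i$.

**Lemma A.1.**

*(i) The $B_i$ cover $\{\sigma>0\}$, and $r_i/2\le\sigma\le3r_i/2$ on $5B_i$.*

*(ii) For each $A\geq1$, the number of $k$ with $r_k\ge r_i/A$ and $d(p_i,p_k)\le Ar_i$ is bounded independently of $i$. In particular, each $5B_i$ meets boundedly many $5B_k$. The indices can be colored with finitely many colors so that the balls $2B_i$ of one color are disjoint.*

*(iii) Let $\psi_i:Y\to[0,1]$ be $C/r_i$-Lipschitz and vanish off $2B_i$. Let $u_i$ be $C$-Lipschitz maps from $2B_i$ to a Euclidean space, with $|u_i|\le Cr_i$. Then $\sum_i\psi_iu_i$ is Lipschitz on $Y$, with a constant depending only on $C$ and $Y$. If $Y=X/K$, the same holds on $X$ for maps $u_i$ defined on the preimages of the $2B_i$.*

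*Proof.* Part (i) follows from maximality and the Lipschitz bound on $\sigma$.

The points counted in (ii) are $r_i/A$-separated and lie within $Ar_i$ of $p_i$, so their number is bounded. If $5B_i$ meets $5B_k$, then $r_i/3\le r_k\le3r_i$ by (i). This bounds the number of such $k$, and a greedy coloring completes (ii).

In (iii), the product $\psi_iu_i$ is uniformly Lipschitz on $2B_i$. For $y\in2B_i$ and $y'\notin2B_i$, we have $|\psi_i(y)u_i(y)|\le Cr_i|\psi_i(y)-\psi_i(y')|\le C^2d(y,y')$. Only boundedly many terms are nonzero at any point. ∎

### A.3 General position

We use the Lovász local lemma in the following form. Suppose that each of finitely many events has probability at most $p$ and is mutually independent of all but at most $\Delta$ of the others. If $3p(\Delta+1)\le1$, then with positive probability none occurs.

**Lemma A.2.** *Let $\dim_AZ<t$, and let $R=(R_k)$ be countably many independent random variables with values in compact metric spaces. For each $i$, let $Z_i\subset Z$ have diameter at most $Cr_i$, where $r_i>0$. Let $\Gamma_i(z,R)\ge0$ be defined for $z\in Z_i$, and assume:*

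- *$\Gamma_i$ is continuous in $R$ and $C/r_i$-Lipschitz in $z$;*
- *each $\Gamma_i$ involves at most $C$ of the variables, and each variable is involved in at most $C$ of the $\Gamma_i$;*
- *$\mathbb P(\Gamma_i(z,R)\le\eta)\le C\eta^t$ for all $z\in Z_i$ and $0<\eta<1$.*

*Then there are $\eta\in(0,1)$ and a value of $R$ such that $\Gamma_i(z,R)\ge\eta$ for all $i$ and all $z\in Z_i$.*

*Proof.* Fix $s$ with $\dim_AZ<s<t$. Let $E_i$ be the open event that $\Gamma_i(z,R)<\eta$ for some $z\in Z_i$. The set $Z_i$ has an $(\eta r_i/C)$-dense subset of size $O(\eta^{-s})$. On $E_i$, we have $\Gamma_i\le2\eta$ at a point of this subset. Hence $\mathbb P(E_i)=O(\eta^{t-s})$, uniformly in $i$.

For small $\eta$, the local lemma applies to every finite family of the $E_i$, with $\Delta=C^2$. The complements of the $E_i$ are closed subsets of a compact product space, so they have a common point. ∎

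## Appendix B. Proof of Lemma 3.1

The feature map of an invariant kernel is equivariant for an isometric action on the RKHS. If it is bi-Lipschitz, (L) follows.

Conversely, assume (L). The closed sets $\{g:\operatorname{Lip}(g)\le j\}$ cover $G$. By Baire's theorem one of them has an interior point, so finitely many of its translates cover $G$. Thus all $g$ have a common Lipschitz constant $L\ge1$, which proves the claim about $d$.

The kernel $\kappa(x,y)=\int_G\langle gx,gy\rangle\,dg$ is invariant. Its squared feature distance is $\int_G|gx-gy|^2dg$, which lies between $L^{-2}|x-y|^2$ and $L^2|x-y|^2$. ∎

## Appendix C. Proofs of Theorems in Sec 4

We first prove the necessity statements. We then build an encoder from two maps: one separates the points of each orbit, and the other separates different orbits.

### C.1 Necessity

**Proposition C.1.** *Suppose that a stable invariant kernel has its RKHS supported on a finite set $F$. Then (L) and (E) hold, and every limit stabilizer is $F$-visible.*

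*Proof.* Lemma 3.1 gives (L). The feature map is continuous, so the RKHS is separable and the action on it is strongly continuous. By (G1), the orthogonal complement of the invariant vectors embeds in $W_F\otimes\ell_2$. View the corresponding component of the feature map as a Hilbert–Schmidt operator $z(x):\ell_2\to W_F$. Writing $M$ for the representation on $W_F$, we have
$$c\,|gx-x|\le\|(M(g)-I)z(x)\|_{\rm HS}\le C|gx-x|.\tag{1}$$

Let $U=\{g:\|M(g)-I\|<1/2\}$. If $g,\dots,g^j\in U$, then $A=\sum_{l=0}^{j-1}M(g^l)$ satisfies $\|A-jI\|\le j/2$. Since $M(g^j)-I=A(M(g)-I)$, condition (E) follows from (1).

Let $H$ be the limit stabilizer of $(x_i,r_i)$, and consider the linear subspace
$$E=\{\xi\in W_F:\ |z(x_i)^*\xi|/r_i\to0\}.$$
Since $W_F$ is finite-dimensional, (1) shows that $g\in H$ exactly when the range of $(M(g)-I)^*$ lies in $E$. This says that $g$ fixes $E^\perp$ pointwise. ∎

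### C.2 Reduction to Lie groups

Assume (L) and (E), with $U$ open. Condition (E) also holds for the metric $d$.

By (G1), $U$ contains the kernel $G_0$ of a finite-dimensional representation. If a set $F$ is prescribed, we add $W_F$ to this representation. For $g\in G_0$, (E) gives $j\,d(gx,x)\le C\operatorname{diam}(Gx)$ for every $j$. Hence $G_0$ acts trivially.

The cosets contained in $U$ form a neighborhood of the unit of $G/G_0$, so (E) passes to the quotient. Limit stabilizers and $F$-visibility pass to it as well. We may therefore assume that $G$ is a closed subgroup of an orthogonal group.

For a closed subgroup $K$, put
$$\rho_K(x)=\max_{k\in K}d(kx,x).$$
This is the diameter of $Kx$. It is $K$-invariant and $2$-Lipschitz. We claim the following.

**(B)** For each closed $K\subset G$ there is $B\ge1$ such that
$$d(kx,k'x)\le B\|k-k'\|\,\rho_K(x)\qquad(k,k'\in K,\ x\in X).$$

Choose $u>0$ so that $U$ contains the closed $u$-ball about $e$. Let $g=k^{-1}k'\neq e$, so that $\|g-e\|=\|k-k'\|$. If $\|g-e\|>u$, any $B\geq1/u$ works.

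Otherwise let $j=\lfloor u/\|g-e\|\rfloor$. Since $\|g^l-e\|\le l\|g-e\|$, the first $j$ powers of $g$ lie in $U$. Thus
$$d(gx,x)\le C\rho_K(x)/j\le(2C/u)\|g-e\|\,\rho_K(x),$$
which proves (B).

*In Secs C.3–C.6 we assume only that $G$ is a closed subgroup of an orthogonal group and that (L) and (B) hold.*

### C.3 Uniform slices

An ordinary slice can be arbitrarily small compared with its orbit. Replacing stabilizers by limit stabilizers removes this defect.

**Lemma C.2.** *For each closed $K\subset G$ there are constants $c\in(0,1/2]$ and $C$, and a finite set $\mathcal C(K)$ of proper closed subgroups of $K$, with the following properties. Each member of $\mathcal C(K)$ is the intersection of $K$ with a limit stabilizer. For every $p\in X$ with $r=\rho_K(p)>0$, there are $K'\in\mathcal C(K)$ and a $K'$-invariant set $S$ such that:*

*(i) $KS$ equals the tube $T=\{x:d(x,Kp)<cr\}$;*

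*(ii) if $s,s'\in S$, $k\in K$, and $k'$ is a point of $K'$ nearest to $k$, then*
$$r\|k-k'\|+d(k's,s')\le C\,d(ks,s');\tag{2}$$

*(iii) the ball $B(Kp,cr)$ of $X/K$ has a $C$-bi-Lipschitz embedding into $X/K'$.*

*Proof.* If $K$ acts trivially, take $\mathcal C(K)=\emptyset$. Otherwise consider the functions
$$\ell_p(k)=d(kp,p)/\rho_K(p)\qquad(\rho_K(p)>0)$$
on $K$. They have maximum $1$ and are $B$-Lipschitz by (B). Their closure $\mathcal L$ in the uniform norm is therefore compact.

Let $\ell=\lim\ell_{p_i}\in\mathcal L$. Its zero set $K_\ell$ is the intersection of $K$ with the limit stabilizer of $(p_i,\rho_K(p_i))$. It is a closed subgroup, and it is proper because $\max\ell=1$.

Choose $v$ with stabilizer $K_\ell$ by (G2), and let $\delta$ and the projection $\Pi$ onto $Kv$ be as in (G3). By compactness there is $\varepsilon=\varepsilon_\ell\in(0,1/2]$ such that
$$\ell(k)\le4\varepsilon\quad\Longrightarrow\quad|kv-v|\le\delta.$$
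Cover $\mathcal L$ by finitely many balls $B(\ell,\varepsilon_\ell)$. Let $\mathcal C(K)$ consist of the corresponding groups $K_\ell$, and let $c$ be the least of their radii.

Given $p$, choose one of these $\ell$ with $\|\ell_p-\ell\|_\infty<\varepsilon$, and put $K'=K_\ell$. For $x\in T$ define
$$w_x(k)=\Big(2\varepsilon-\frac{d(x,kp)}r\Big)_+,\qquad b(x)=\frac{\int_Kw_x(k)\,kv\,dk}{\int_Kw_x(k)\,dk}.$$
Pick $k_0$ with $d(x,k_0p)<\varepsilon r$. By (B), $w_x\ge\varepsilon/2$ on the ball of radius $\varepsilon/(2B)$ about $k_0$. So the denominator is bounded below, independently of $x$ and $p$. Since $|w_x-w_y|\le d(x,y)/r$, the map $b$ is $C/r$-Lipschitz. It is equivariant by invariance of Haar measure.

If $w_x(k)>0$, then $\ell_p(k_0^{-1}k)<3\varepsilon$, and hence $|kv-k_0v|\le\delta$. Therefore $|b(x)-k_0v|\le\delta$. So $\beta=\Pi\circ b:T\to Kv$ is defined, equivariant and $C/r$-Lipschitz.

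Put $S=\beta^{-1}(v)$. This set is $K'$-invariant and satisfies (i). By (G3),
$$r\|k-k'\|\le Cr|kv-v|=Cr|\beta(ks)-\beta(s')|\le C\,d(ks,s').$$
Since $\rho_K\le2r$ on $T$, condition (B) gives $d(ks,k's)\le2Br\|k-k'\|$. This proves (2).

By (2), $ks=s'$ implies $k\in K'$. Hence $Ks\mapsto K's$, for $s\in S$, is well defined on $T/K$. Again by (2),
$$d(Ks,Ks')\le d(K's,K's')\le C\,d(Ks,Ks'),$$
which proves (iii). ∎

Put $\mathcal K_0=\{G\}$ and $\mathcal K_{j+1}=\bigcup_{K\in\mathcal K_j}\mathcal C(K)$. By (G4) and König's lemma, $\mathcal K_j$ is empty for large $j$. Thus $\mathcal K=\bigcup_j\mathcal K_j$ is finite. Each of its members is $G$ or an intersection of limit stabilizers.

### C.4 Separating the points of an orbit

**Proposition C.3.** *Suppose that all members of $\mathcal K$ are $F$-visible. For each $K\in\mathcal K$ there are $m$ and a Lipschitz $K$-equivariant map $\Lambda_K:X\to W_F^m$ such that*
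$$|\Lambda_K(x)|\le C\rho_K(x),\qquad d(kx,x)\le C|\Lambda_K(kx)-\Lambda_K(x)|\qquad(k\in K,\ x\in X).$$

*Proof.* We use induction over $\mathcal K$, ordered by inclusion. If $K$ acts trivially, take $\Lambda_K=0$. Otherwise, fix for each $K'\in\mathcal C(K)$ the map $\Lambda_{K'}$, and a vector $v$ in a power of $W_F$ whose stabilizer is $K'$.

*On one tube.* Let $p,r,K',S,T$ be as in Lemma C.2, and define
$$\lambda(ks)=k\big(rv,\ \Lambda_{K'}(s)\big)\qquad(k\in K,\ s\in S).$$
This is well defined, because $ks=s'$ forces $k\in K'$. It is $K$-equivariant. Also $|\lambda|\le Cr$, because $\rho_{K'}\le\rho_K\le2r$ on $T$. With $k'$ as in (2),
$$|\lambda(ks)-\lambda(s')|\le Cr\|k-k'\|+|\Lambda_{K'}(k's)-\Lambda_{K'}(s')|\le C\,d(ks,s').$$
By equivariance, $\lambda$ is $C$-Lipschitz on $T$.

For the lower bound, put $A=|\lambda(ks)-\lambda(s)|$. The first component and (G3) give $r\|k-k'\|\le CA$. Hence
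$$|\Lambda_{K'}(k's)-\Lambda_{K'}(s)|=|\lambda(k's)-\lambda(s)|\le A+Cr\|k-k'\|\le CA.$$
By (B) and the induction hypothesis,
$$d(ks,s)\le2Br\|k-k'\|+d(k's,s)\le CA.$$
By equivariance, this bound holds for any two points of one orbit in $T$.

*Gluing.* Take a Whitney net in $X/K$ for $\sigma=\theta\rho_K$, where $\theta=\min(1/20,c/2)$. The preimage of $2B_i$ lies in the tube about the orbit $p_i$. Let $\lambda_i$ be the map just constructed on this tube. After padding with zeros, all $\lambda_i$ have the same target.

Color the net as in Lemma A.1. Let $\Lambda_K$ have one block for each color, equal to the sum of $\varphi_i\lambda_i$ over that color. By Lemma A.1, this map is Lipschitz and bounded by $C\rho_K$. It is clearly equivariant. Every orbit with $\rho_K>0$ belongs to some $B_i$, and on that orbit one block equals $\lambda_i$. This gives the lower bound. ∎

### C.5 Reducing multiplicities

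Fix a frequency $\pi$, and write $a=a_\pi$ and $f=f_\pi$. Identify $\pi$ with $\mathbb F^a$, where $\mathbb F\in\{\mathbb R,\mathbb C,\mathbb H\}$, scalars act on the right, and $G$ acts by unitary matrices on the left. Then $\pi^q=\mathbb F^{a\times q}$. The singular values $s_1\ge\dots\ge s_a$ are $G$-invariant $1$-Lipschitz functions of such a matrix.

**Lemma C.4.** *Let $z:X\to\mathbb F^{a\times q}$ be Lipschitz and equivariant, and put $m=a+\lfloor\alpha/f\rfloor$. There is a Lipschitz equivariant map $w:X\to\mathbb F^{a\times m}$ such that*
$$|w(gx)-w(x)|\ge c\,|z(gx)-z(x)|\qquad(g\in G,\ x\in X).$$

*Proof.* We may assume $q\ge a$. Starting from $w_0=0$, we construct Lipschitz equivariant maps $w_1,\dots,w_a$ and constants $c_l>0$ such that
$$w_l(x)=z(x)A_l(x),\qquad\|A_l(x)\|\le C,\qquad s_k(w_l(x))\ge c_l\,s_k(z(x))\quad(k\le l).\tag{3}$$

*The perturbation.* Given $w_{l-1}$, take a Whitney net in $X/G$ for $\sigma=\theta s_l(z)$, where $\theta>0$ and $\theta\operatorname{Lip}(z)\le1/10$. Choose $x_i$ in the orbit $p_i$, and put $t_i=s_l(z(x_i))=r_i/\theta$.

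The singular value decomposition gives $J_i\in\mathbb F^{q\times l}$ with $\|J_i\|\le1$ such that $z(x_i)J_i/t_i$ has orthonormal columns. Indeed, take as $k$th column the $k$th right singular vector multiplied by $t_i/s_k(z(x_i))$.

If $Gx\in2B_i$, then $\|z(x)-z(gx_i)\|\le t_i/2$ for some $g$. So all $l$ singular values of $z(x)J_i$ lie in $[t_i/2,3t_i/2]$.

Let $R_i\in\mathbb F^{l\times m}$ be independent, with real coordinates independent and uniform in $[-\omega,\omega]$. Set
$$w_l=w_{l-1}+\sum_i\varphi_i\,zJ_iR_i.$$
This map is equivariant and has the form $zA_l$ with $A_l$ bounded. By Lemma A.1 it is Lipschitz, uniformly in $R$, and $\|w_l-w_{l-1}\|\le C\omega s_l(z)$. Fix $\omega>0$ so small that $s_k(w_l)\ge\frac12c_{l-1}s_k(z)$ for all $k<l$.

*The $l$th singular value.* Apply Lemma A.2 with $Z_i=B_i$ and $\Gamma_i=s_l(w_l)/r_i$. Its first two hypotheses follow from Lemma A.1.

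To check the third, fix $x$ with $Gx\in B_i$, and condition on all $R_k$ with $k\ne i$. The matrix $z(x)J_i$ has a left inverse of norm at most $2/t_i$. Multiplying $w_l(x)$ by it gives $A+R_i$, where $A$ is now fixed. Hence
$$s_l(w_l(x))\ge\tfrac12t_i\,s_l(A+R_i).$$
If $s_l(A+R_i)\le\eta$, then some row of $A+R_i$ is within $\sqrt l\,\eta$ of the left $\mathbb F$-span of the other rows. That span has real codimension at least
$$t:=f(m-a+1)>\alpha.$$
The rows are independent and uniform on translates of a fixed cube. So this event has probability at most $C\eta^t$, uniformly in $A$.

Lemma A.2 now gives a choice of $R$ with $s_l(w_l)\ge c\,s_l(z)$ wherever $s_l(z)>0$. Elsewhere the inequality is trivial. This proves (3).

*Comparison on orbits.* Put $w=w_a$, and fix $x$ with $z(x)$ of rank $j\ge1$. Write $z(x)=U\Sigma V^*$, where $\Sigma$ is a positive diagonal $j\times j$ matrix and $U,V$ have orthonormal columns. Then $w(x)=U\Sigma A'$ with $\|A'\|\le C$.

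Taking the determinant of the real linear map $\Sigma A'A'^*\Sigma$ gives
$$\prod_{k\le j}s_k(w(x))=\prod_{k\le j}s_k(z(x))\ \prod_{k\le j}s_k(A').$$
By (3), the last product is at least $c_a^j$. Each of its factors is at most $C$, so $s_j(A')\ge c$.

Thus $w(x)w(x)^*\succeq c^2z(x)z(x)^*$, which also holds if $z(x)=0$. Multiply on the left by $\pi(g)-I$ and on the right by its adjoint, and take traces. ∎

### C.6 Separating orbits

Put $Y=X/G$, $D=\lfloor\alpha\rfloor$ and $N=(n+1)(D+1)$. For a pair of points $y,y'$ and a map $u$, write $\Delta u=u(y)-u(y')$.

**Proposition C.5.** *There is a bi-Lipschitz embedding $Q:Y\to\mathbb R^N$.*

*Proof.* For a closed subgroup $K$, define
$$u_K(Kx)=\Big(\int_Kkx\,dk,\ \rho_K(x)\Big)\in\mathbb R^{n+1}.$$
This map is $3$-Lipschitz on $X/K$. Its first component is within $\rho_K(x)$ of $x$. Using $d(x,x')\le L|x-x'|$ and $\rho_K(y')\le\rho_K(y)+|\Delta u_K|$, we obtain
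$$d(y,y')\le2L\big(|\Delta u_K|+\rho_K(y)\big)\qquad(y,y'\in X/K).\tag{4}$$

We prove the following statement by induction on $j\ge1$.

**(H$_j$)** There are Lipschitz maps $Q:Y\to\mathbb R^N$ and $\tau:Y\to[0,\infty)$, and constants $c_0,C_0$, such that
$$d(y,y')\le|\Delta Q|+\tau(y)\qquad(y,y'\in Y).\tag{5}$$
Moreover, whenever $\tau(y)>0$, the ball $B(y,c_0\tau(y))$ has a $C_0$-bi-Lipschitz embedding into $X/K$ for some $K\in\mathcal K_j$.

When $\mathcal K_j$ is empty, (H$_j$) forces $\tau=0$ and proves the proposition. Statement (H$_1$) follows from (4) and Lemma C.2(iii), with $Q=2Lu_G$ padded by zeros and $\tau=2L\rho_G$.

Assume (H$_j$). Let $\mu\ge1$ bound the Lipschitz constants of $Q$ and $\tau$. We will add two perturbations to $Q$.

**Step 1: local charts.** Take a Whitney net for $\sigma=\theta\tau$, with $0<\theta\le\min(1/(10\mu),c_0/2)$. Each $2B_i$ has a $C_0$-bi-Lipschitz embedding $\iota_i$ into $X/K_i$, where $K_i\in\mathcal K_j$. With $\gamma=2LC_0(\mu+2)$, define on $2B_i$
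$$u_i=\gamma\big(u_{K_i}\circ\iota_i-u_{K_i}(\iota_ip_i)\big),\qquad h_i=\gamma\,\rho_{K_i}\circ\iota_i.$$
By (4),
$$(\mu+2)\,d(y,y')\le|\Delta u_i|+h_i(y)\qquad(y,y'\in2B_i).\tag{6}$$
Both $u_i$ and $h_i$ are $C_1$-Lipschitz, where $C_1=3\gamma C_0$ does not depend on $\theta$. Hence $|u_i|\le2C_1r_i\le4C_1\theta\tau$ on $2B_i$. We take $\theta$ so small that
$$|u_i|\le\frac{\tau}{4\mu(D+1)}\quad\text{on }2B_i.$$

**Step 2: partitions.** Let $t_k^b$, for $b=0,\dots,D$, be independent and uniform in $[1,2]$. For $y\in B_i$, put
$$\Gamma_i(y)=\max_b\ \min_{k:\ 3B_k\cap B_i\ne\emptyset}\Big|\frac{d(y,p_k)}{r_k}-t_k^b\Big|.$$
Then $\mathbb P(\Gamma_i(y)\le\eta)\le(C\eta)^{D+1}$, and $D+1>\alpha$. The other hypotheses of Lemma A.2 follow from Lemma A.1.

We obtain values $t_k^b$ and $\eta\in(0,1)$ with the following property. For each $y$ with $\tau(y)>0$, there is $b$ such that
$$|d(y,p_k)-t_k^br_k|\ge\eta r_k\quad\text{for all }k.\tag{7}$$
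For the indices omitted from the minimum, (7) holds because $d(y,p_k)\ge3r_k$.

For each $b$, the sets
$$A_i^b=B(p_i,t_i^br_i)\setminus\bigcup_{k<i}B(p_k,t_k^br_k)$$
partition $\{\tau>0\}$, and $A_i^b\subset2B_i$.

Let $y$ and $b$ satisfy (7). If $B(y,\eta\sigma(y)/2)$ meets $2B_k$, then $\sigma(y)\le2r_k$. By (7), this ball is then contained in, or disjoint from, $B(p_k,t_k^br_k)$. Consequently
$$B(y,\eta\sigma(y)/2)\subset A_i^b\quad\text{for some }i.\tag{8}$$

With the convention $\operatorname{dist}(y,\emptyset)=\infty$, set
$$\psi_i^b=\min\Big\{1,\frac{8\operatorname{dist}(\cdot,Y\setminus A_i^b)}{\eta r_i}\Big\},\qquad P=\Big(\sum_i\psi_i^bu_i\Big)_{b=0}^D.$$
By Lemma A.1, $P:Y\to\mathbb R^N$ is Lipschitz. By Step 1, $|P|\le\tau/(4\mu)$.

Put $\varepsilon=\eta\theta/4$. In the situation of (8) we have $\sigma(y)\ge r_i/2$, so $\psi_i^b=1$ on $B(y,\varepsilon\tau(y))$. On this ball, block $b$ of $P$ equals $u_i$.

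**Step 3: intermediate distances.** Take a second Whitney net $(p_i',r_i',B_i',\varphi_i')$, for the function $\varepsilon\tau/8$. Let $R_i$ be independent and uniform in $[-\omega,\omega]^N$, and set
$$\Xi=\sum_i\varphi_i'\,r_i'R_i,\qquad Q'=Q+P+\Xi.$$
Fix $\omega>0$ so small that, for every value of $R$, the map $\Xi$ is $1$-Lipschitz and $|\Xi|\le\tau/(4\mu)$.

Call a pair $(y,y')$ *intermediate* if
$$\varepsilon\tau(y)\le d(y,y')<8\min(\tau(y),\tau(y')).$$
Let $Z_i\subset Y\times Y$ be the set of intermediate pairs with $y\in B_i'$, and put $\Gamma_i=|\Delta Q'|/r_i'$. Then $\operatorname{diam}Z_i\le Cr_i'$, and $\Gamma_i$ is $C/r_i'$-Lipschitz.

An intermediate pair satisfies $\varepsilon\tau(y)/8\le\tau(y')\le(1+8\mu)\tau(y)$. So if $\Gamma_i$ involves $R_k$, then $r_k'$ and $r_i'$ are comparable and $d(p_i',p_k')\le Cr_i'$. Lemma A.1(ii) gives both dependence bounds of Lemma A.2.

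On $Z_i$ we have $d(y,y')\ge\varepsilon\tau(y)\ge4r_i'$. Hence $\varphi_i'(y)=1$ and $\varphi_i'(y')=0$. Conditioning on all variables except $R_i$ gives $\mathbb P(\Gamma_i\le\eta')\le C\eta'^N$ for every $\eta'>0$.

Finally, $\dim_A(Y\times Y)\le2\alpha<N$. By Lemma A.2, we can fix $R$ so that
$$d(y,y')\le C|\Delta Q'|\quad\text{for all intermediate pairs.}\tag{9}$$

**Step 4: the other pairs.** From (5), $|Q'-Q|\le\tau/(2\mu)$ and $\tau(y')\le\tau(y)+\mu d(y,y')$, we get
$$d(y,y')\le|\Delta Q'|+2\tau(y)+\tfrac12d(y,y').$$
The same holds with $y$ and $y'$ exchanged. Therefore
$$d(y,y')\le4|\Delta Q'|\quad\text{if }d(y,y')\ge8\min(\tau(y),\tau(y')).\tag{10}$$

It remains to treat pairs with $d(y,y')<\varepsilon\tau(y)$. Define
$$\tau'(y)=\max_{i:\ y\in2B_i}\min\{h_i(y),\ \operatorname{dist}(y,Y\setminus2B_i)\},$$
with $\tau'=0$ where $\tau=0$. Each term, extended by zero off $2B_i$, is $\max(C_1,1)$-Lipschitz. So $\tau'$ is Lipschitz.

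For such a pair, choose $b$ and $i$ as in (8). By Step 2 and (6),
$$|\Delta Q'|\ge|\Delta u_i|-(\mu+1)\,d(y,y')\ge d(y,y')-h_i(y).$$
By (8), also $d(y,y')\le\operatorname{dist}(y,Y\setminus2B_i)$. Hence $d(y,y')\le|\Delta Q'|+\tau'(y)$. Together with (9) and (10), this proves (5) for $\tau'$ and a constant multiple of $Q'$.

**Step 5: the new balls.** Suppose that $\tau'(y)>0$ is attained at the index $i$. Then $B(y,\tau'(y))\subset2B_i$ and $\tau'(y)\le\gamma\rho_{K_i}(\iota_iy)$. For a small constant $c_0'$, the map $\iota_i$ therefore sends $B(y,c_0'\tau'(y))$ into the ball about $\iota_iy$ given by Lemma C.2(iii).

That ball has a bi-Lipschitz embedding into $X/K'$ for some $K'\in\mathcal C(K_i)\subset\mathcal K_{j+1}$. All constants are uniform, because $\mathcal K$ is finite. This proves (H$_{j+1}$). ∎

### C.7 Existence and frequencies

**Proposition C.6.** *Let $G$ be a closed subgroup of an orthogonal group, and assume (L) and (B). If all members of $\mathcal K$ are $F$-visible, there is a stable NFT with latent space $V_F$. At least one finite set $F$ has this property.*

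*Proof.* Apply Lemma C.4 to each isotypic component of the map $\Lambda_G$ from Proposition C.3. We obtain a Lipschitz equivariant map $\Lambda$ into the nontrivial part of $V_F$, with $d(gx,x)\le C|\Lambda(gx)-\Lambda(x)|$.

With $Q$ from Proposition C.5, put
$$\Phi(x)=(Q(Gx),\Lambda(x))\in V_F.$$
This map is Lipschitz and equivariant. Given $x$ and $y$, choose $g$ with $d(gx,y)=d(Gx,Gy)$. Then
$$d(gx,y)\le C|Q(Gx)-Q(Gy)|$$
and
$$d(x,gx)\le C|\Lambda(x)-\Lambda(gx)|\le C|\Lambda(x)-\Lambda(y)|+C\,d(gx,y).$$
Thus $d(x,y)\le C|\Phi(x)-\Phi(y)|$. A coordinatewise Lipschitz extension of $\Phi^{-1}$ is the required decoder.

For the last claim, use (G2) to realize each of the finitely many members of $\mathcal K$ as a stabilizer in a representation of $G$. Let $F$ consist of the frequencies that occur in these representations. ∎

*Proof of Theorems 4.1 and 4.2.* If $\Phi$ is a stable encoder, then $\langle\Phi(x),\Phi(y)\rangle$ is a stable invariant kernel. Its RKHS is isomorphic to the span of $\Phi(X)$. So (a) implies (b) in both theorems. Proposition C.1 shows that (b) implies (c) in both.

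Under (L) and (E), Sec C.2 reduces us to the setting of Proposition C.6. This gives (c)⇒(a) in Theorem 4.1. If every limit stabilizer is $F$-visible, then so is every member of $\mathcal K$. This gives (c)⇒(d) in Theorem 4.2. The implication (d)⇒(a) is immediate. ∎

### C.8 Tame actions

*Proof of Corollary 4.3.* By Lemma 3.1, Theorem 4.1 and Proposition C.6, it suffices to show that (L) implies (B).

Fix a closed subgroup $K$. Consider the continuous curves
$$t\mapsto\exp(t\xi)x\qquad(0\le t\le1),$$
where $x\in X$ and $\xi$ is a unit vector in the Lie algebra of $K$. They form a definable family.

The structure $\mathbb R_{\mathrm{an,exp}}$ is o-minimal. By the monotonicity and uniform finiteness theorems [DM], there is an integer $J$ such that each coordinate of each curve is monotone on every piece of some partition of $[0,1]$ into at most $J$ intervals. Each coordinate oscillates by at most $\rho_K(x)$. So each curve has $d$-length at most $LnJ\rho_K(x)$.

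For $0<t\le1$, consecutive points $\exp(jt\xi)x$ are all at the same $d$-distance. Hence
$$d(\exp(t\xi)x,x)\le\frac{LnJ\rho_K(x)}{\lfloor1/t\rfloor}\le2LnJ\,t\,\rho_K(x).$$
Every $k\in K\setminus\{e\}$ close enough to $e$ equals $\exp(t\xi)$ with $t\le\min(1,2\|k-e\|)$. For the remaining $k\neq e$, the number $\|k-e\|$ is bounded below, and $d(kx,x)\le\rho_K(x)$. Thus $d(kx,x)\le B\|k-e\|\rho_K(x)$ for all $k\in K$, which gives (B) by invariance of $d$. ∎
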